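# Minimax Optimal Safe Exploration with Model Predictive Control on Finite Maps of Reversible Maneuvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonlinear system that has to reach its best reachable setpoint under unknown constraints. The system has an exact local sensor and a finite prior map of reversible maneuvers, any of which may be obstructed. We compare two fixed-horizon model predictive control (MPC) schemes with all deterministic safe controllers that solve this task, including those designed for the given map.

The first scheme is optimistic and plans from the initial state instead of the current one. We prove that its exploration effort is exactly minimax optimal, simultaneously for every map, every bound on the cost of the best route, and all sensing prices. The minimax value is given by a formula over acyclic subnetworks of the map.

The second scheme addresses the closed-loop arrival time and needs polynomial computation. On every map with $n$ setpoints, its competitive ratio is within a factor $n^{o(1)}$ of the best one achievable on that map, provided that the maneuver length and the number of maneuvers in sensor range are bounded.

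Both schemes are recursively feasible, satisfy the constraints, and escape every local minimum of the map.

## I. Introduction

#### Motivation

A controller that does not know its constraints has to decide which unknown regions are worth a visit. Soloperto, Mesbah and Allgöwer [1] leave this decision to an optimistic learning trajectory, and let a backup trajectory guarantee safety. Their aim is to explore only when it may pay off, and to converge to the best reachable setpoint. They use optimism as a tractable substitute for the ideal solution, which is dual control [2]. Their guarantee is convergence to a setpoint that cannot be improved within the horizon and the sensed neighborhood, and the price of the substitution is not quantified.

This paper asks how much a tractable controller has to lose against the ideal dual controller. A bound for the worst possible map does not answer the question, because the dual controller exploits the particular map at hand. We therefore make the comparison map by map.

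#### Related work

Schemes with an optimistic and a backup trajectory appear in [1], [3], [4]. For known obstacles, a shortest-path offset cost removes local minima [5]. For unknown constraints, [6] guarantees goal-directed safe exploration with a finite number of samples, without a matching lower bound. The lower bound in [7] concerns unknown dynamics and is a worst case over a function class. An explicit minimax dual controller is known for single-input linear systems with uncertain parameters [8].

On a graph, our problem is a Canadian traveller problem. In its original weighted form, deciding whether a given graph admits a given competitive ratio is PSPACE-complete [9]. The best deterministic ratio over all graphs with at most $k$ blocked edges is $2k+1$ [10], [11]. Better ratios are known for special families with unit weights, namely $9$ for outerplanar graphs [12] and $\Theta(\sqrt k)$ for solid grids [13]. Replanning from the current position is analyzed in [11], [14]. We are not aware of a previous efficient strategy that comes within a subpolynomial factor of the optimal ratio of each individual graph.

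The planning rule of our first scheme is not new. It is LazySP with the forward selector [15], a close relative of the reposition strategy [10]. It minimizes edge evaluations among algorithms that grow a shortest-path tree from the start and must certify a shortest path [16]. For random obstacles, it is asymptotically optimal in the worst case over graphs [17]. Our competitors are less restricted than those of [16]: they may sense in any order, and they only have to arrive, by any route.

Our lower bounds use bipolar orientations [18] and a deletion–contraction argument of the kind found in [19], [20]. We do not regard that argument as new. The second scheme borrows budget doubling from [21] and cluster merging from [22].

#### Contributions

We work with a finite map of reversible maneuvers, none of which is guaranteed to be free, with exact sensing, and with deterministic controllers.

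- *Escaping local minima:* Both schemes reach, in finite time, the best setpoint that is connected to the start by unobstructed maneuvers. The horizon is the length of one maneuver, whatever the size of the obstacles.
- *Exactly optimal exploration:* Whatever the first scheme inspects in some environment, every competitor has to sense in some environment that is no harder. This solves the minimax dual control problem for the exploration effort (Theorem 1).
- *Nearly optimal closed-loop performance:* We identify a width parameter that determines the optimal competitive ratio of every map up to a factor $n^{o(1)}$, for bounded maneuver length and a bounded number of maneuvers in sensor range. The second scheme attains this bound (Theorem 2). Optimistic planning can lose a factor of order $n$, whether it starts from the current or from the initial state.

#### Outline

Section II states the problem, and Section III introduces the backup MPC and bipolar subnetworks. The two schemes and the main theorems are in Section IV, and the proofs are in Section V. Section VI works out an example, and Section VII concludes.

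#### Notation

The cardinality of a set $A$ is $|A|$. An *arc* $(v,v')$ is a directed edge with *tail* $v$ and *head* $v'$. The smallest number of edges on a path from $v$ to $v'$ in a graph $\Gamma$ is $\operatorname{dist}_\Gamma(v,v')$. A *tour* of a tree is a closed walk that crosses each edge twice. The prediction made at time $t$ for time $t+k$ is $x_{k|t}$. Logarithms have base 2.

## II. Problem Setup

Consider the system

$$x_{t+1}=f(x_t,u_t),\qquad (x_t,u_t)\in\mathbb Z. \tag{1}$$

The function $f$ is known. The constraint set $\mathbb Z$ is an unknown member of a known class $\mathcal Z$ of compact sets, which need not be convex or connected.

The sensor has range $h>0$ and covers $\mathbb H(x):=\{(x',u'):\|x'-x\|\le h\}$. Before choosing $u_t$, a controller may select finitely many *views* $\mathbb V\subseteq\mathbb H(x_t)$, one after the other, and learns $\mathbb V\cap\mathbb Z$ for each. A *controller* is any deterministic rule that selects views and inputs from past observations. Its memory and computation are unrestricted.

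**Assumption 1 (prior map).** A connected simple graph $G=(V,E)$ with $n\ge2$ nodes is given.

- Each node is a steady state $v=(x_v,u_v)$, and the states $x_v$ are distinct. The system starts at $x_0=x_s$ for a node $s$ that belongs to every $\mathbb Z\in\mathcal Z$.
- Each *link* $e=\{v,v'\}\in E$ consists of two $N$-step trajectories of $f$, one from $x_v$ to $x_{v'}$ and one back. Their costs are $J(v,v')>0$ and $J(v',v)>0$.
- The set $\mathbb L_e$ formed by $v$, $v'$ and the state-input pairs of both maneuvers satisfies $\mathbb L_e\subseteq\mathbb H(x_v)\cap\mathbb H(x_{v'})$.

A link is *open* if $\mathbb L_e\subseteq\mathbb Z$, and *blocked* otherwise. To *inspect* a link means to take the view $\mathbb L_e$ from one of its ends. Links may join different components of the steady-state manifold.

**Assumption 2 (every link may be obstructed).** There are a set $\mathbb Z^\emptyset\supseteq\bigcup_e\mathbb L_e$ and obstacles $\mathbb O_e$, $e\in E$, such that $\mathbb O_e$ meets $\mathbb L_{e'}$ if and only if $e=e'$. For each $B\subseteq E$, the set

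$$\mathbb Z^B:=\mathbb Z^\emptyset\setminus\bigcup_{e\in B}\mathbb O_e$$

belongs to $\mathcal Z$. A trajectory that starts at $x_0$ and stays in $\mathbb Z^B$ neither visits nor converges to the state of a node that is disconnected from $s$ in $G-B$.

We write $\nu$ for the largest number of obstacles $\mathbb O_e$ that meet a single set $\mathbb H(x)$.

**Remark 1.** Assumption 2 describes, for instance, a road network in which any road segment can be closed. It also holds if $\mathcal Z$ contains all compact sets that contain $s$, and the intermediate states of the maneuvers differ from each other and from the node states. In that case, take $\mathbb Z^\emptyset=\bigcup_e\mathbb L_e$ and $\mathbb O_e=\mathbb L_e\setminus V$. The true set $\mathbb Z$ need not have the form $\mathbb Z^B$.

#### Control goal

An offset cost $T$ with distinct values on $V$ is given. Its minimizer $r^d\ne s$ is the *target*. Let $r^*(\mathbb Z)$ minimize $T$ among the nodes connected to $s$ by open links.

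A controller $\pi$ is *admissible* if, for every $\mathbb Z\in\mathcal Z$, it satisfies the constraints at all times and $x_t$ converges to the state of a node $v$ with $T(v)\le T(r^*(\mathbb Z))$. It does not have to use the maneuvers of the map.

The difficulty of an environment is measured by its open routes from $s$ to $r^d$. Let $J^*(\mathbb Z)$ be their smallest cost and $L^*(\mathbb Z)$ their smallest number of links. Both are infinite if there is no such route. We use two performance criteria.

*Exploration effort.* A link $e$ is *sensed* when a view meets $\mathbb O_e$. Let $\mathcal I(\pi,\mathbb Z)$ be the set of sensed links. For prices $\omega_e\ge0$, the effort is $\omega(\mathcal I(\pi,\mathbb Z))$, the sum of the prices of these links. Inspecting $e$ senses $e$ and no other link.

*Arrival time.* Let $\tau(\pi,\mathbb Z)$ be the first time at which $x_t=x_{r^d}$. The minimax arrival time and the competitive ratio are

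$$\tau^*(L):=\inf_{\pi}\ \sup_{L^*(\mathbb Z)\le L}\tau(\pi,\mathbb Z),\qquad \operatorname{CR}(\pi):=\sup_{L^*(\mathbb Z)<\infty}\frac{\tau(\pi,\mathbb Z)}{N L^*(\mathbb Z)} .$$

Here and below, $\pi$ ranges over admissible controllers.

### A. Motivating example

Let all maneuvers have unit cost. A main road of three links joins $s$ to $r^d$, and a side road of $2^k-1$ links also starts at $s$. For $i=1,\dots,k$, the node at distance $2^i-1$ on the side road has a direct link to $r^d$. These $k$ direct links are blocked, and all other links are open.

Consider a controller that inspects the links at its current node and follows the shortest optimistic route from there. At the $i$-th blocked link, $i<k$, going on promises $2^i+1$ links, while turning back needs $2^i+2$. The controller therefore explores the entire side road (compare [11]). It crosses $2n-5$ links although $L^*=3$.

Measuring routes from $s$ avoids this. The side road is then abandoned after two inspections.

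## III. Preliminaries for the MPC Schemes

### A. Backup MPC

In both schemes, a supervisor does the learning and an MPC executes the motion. Let $\mathbb E_t\subseteq\mathbb Z$ be a nondecreasing known safe set that contains $s$ and the sets $\mathbb L_e$ of all links found open. Suppose that at time $t_0$ the supervisor requests the crossing of such a link from the current node to $v'$. For $t_0\le t<t_0+N$, we solve

$$
\begin{aligned}
\min_{x_{\cdot|t},u_{\cdot|t}}\quad&\sum_{k=0}^{N-1}\ell(x_{k|t},u_{k|t},v')\\
\text{s.t.}\quad&x_{0|t}=x_t,\quad x_{k+1|t}=f(x_{k|t},u_{k|t}),\\
&(x_{k|t},u_{k|t})\in\mathbb E_t,\quad k=0,\dots,N-1,\\
&x_{k|t}=x_{v'},\quad k=t_0+N-t,\dots,N,
\end{aligned}\tag{2}
$$

and apply $u_t=u_{0|t}$. The tracking cost $\ell$ is arbitrary, and any feasible solution may be used.

At time $t_0$, the stored maneuver is feasible. Afterwards, the shifted solution extended by the steady state $v'$ is feasible. Hence (2) is recursively feasible, the constraints hold, and $x_{t_0+N}=x_{v'}$. It remains to design supervisors that walk along links known to be open.

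### B. Bipolar subnetworks

**Definition 1.** Let $\Theta\subseteq V\setminus\{s\}$. A *$\Theta$-bipolar subnetwork* $H$ is a nonempty set of links, each given one direction, such that

- there is no directed cycle,
- no arc has its tail in $\Theta$, and
- every arc lies on a directed path from $s$ to $\Theta$.

For $\Theta=\{r^d\}$ we simply say *bipolar*.

Let $J(H)$ be the largest cost, and $L(H)$ the largest number of arcs, of a directed path in $H$. Taking maxima over bipolar subnetworks, define

$$\beta(L):=\max_{L(H)\le L}|H|,\qquad b(G):=\max_H\frac{|H|}{L(H)} ,$$

where an empty maximum is zero. We call $b(G)$ the *width* of the map.

**Proposition 1.** Let Assumptions 1 and 2 hold. Let $\Theta=\{v:T(v)\le\theta\}$ with $s\notin\Theta$, let $H$ be $\Theta$-bipolar, and let $\pi$ be admissible. Then there is $\mathbb Z'\in\mathcal Z$ in which some directed path of $H$ from $s$ to $\Theta$ is open, and in which $\pi$ senses every link of $H$ strictly before any visit to $\Theta$.

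The proof is in Section V-A. The main theorems show that these subnetworks are essentially the only obstruction to efficient exploration.

## IV. Proposed MPC Framework

### A. Scheme 1: optimal exploration effort

The controller $\pi_1$ works in rounds $k=1,2,\dots$.

1. Let $G_k$ be $G$ without the links found blocked. Let $r_k$ minimize $T$ over the component of $s$ in $G_k$.
2. If links found open connect $s$ to $r_k$, travel to $r_k$ and stay there.
3. Otherwise, compute a cheapest route $P_k$ from $s$ to $r_k$ in $G_k$. Travel to the tail of its first uninspected link, and inspect that link.

**Theorem 1.** Let Assumptions 1 and 2 hold.

(i) The controller $\pi_1$ is admissible, and settles at $r^*(\mathbb Z)$ in finite time.

(ii) For every $\mathbb Z\in\mathcal Z$ and every admissible $\pi$, there is $\mathbb Z'\in\mathcal Z$ with

$$T(r^*(\mathbb Z'))\le T(r^*(\mathbb Z)),\qquad J^*(\mathbb Z')\le J^*(\mathbb Z),\qquad \mathcal I(\pi_1,\mathbb Z)\subseteq\mathcal I(\pi,\mathbb Z').$$

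(iii) Let $\bar J\in(0,\infty]$ be such that some $\mathbb Z\in\mathcal Z$ has $J^*(\mathbb Z)\le\bar J$. Then, for all prices $\omega\ge0$,

$$\max_{J^*(\mathbb Z)\le\bar J}\omega(\mathcal I(\pi_1,\mathbb Z))=\min_\pi\max_{J^*(\mathbb Z)\le\bar J}\omega(\mathcal I(\pi,\mathbb Z)).$$

For finite $\bar J$, this value equals $\max\{\omega(H):H\text{ bipolar},\ J(H)\le\bar J\}$.

The competitor in (iii) may be tuned to $G$, $\omega$ and $\bar J$. Scheme 1 uses neither $\omega$ nor $\bar J$, and solves at most $|E|$ shortest-path problems to select its inspections.

### B. Motivating example for Scheme 2

Scheme 1 ignores the travel between inspections, which can be expensive. Consider two disjoint branches from $s$ to $r^d$ with unit costs. They begin with stems of $k$ and $k+1$ links. Each continues with $k$ cells in series, where a cell is a direct link in parallel with a bypass of three links. Suppose that exactly the direct links are blocked.

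Each failed inspection raises the optimistic cost of its branch by two, so Scheme 1 changes branch after every failure. It crosses at least $4k^2$ links, whereas $L^*=4k$ and $n=8k+1$. Its competitive ratio is thus of order $n$, although $b(G)\le6$.

### C. Scheme 2: nearly optimal arrival time

Scheme 2 tolerates routes that are longer than optimal by a slack $\Delta$. It explores separate regions independently under equal budgets, and refines the slack by a factor $K$ inside each region. Its parameters are

$$p:=\lceil(\log n)^{1/3}\rceil,\quad K:=2^{p^2},\quad\Lambda:=2^p,\quad Q:=20p^3,\quad\rho_m:=3(8KQ)^m .$$

Note that $K^p=\Lambda^{p^2}\ge n$.

#### Tasks

A *task* $(\Gamma,S,a,F)$ consists of a directed graph $\Gamma$ whose arcs are oriented links of $G$, a set $S\not\ni r^d$ of *sources* without entering arcs, integer labels $a(y)$ for $y\in S$, and an integer deadline $F$. Put

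$$g(v):=\min_{y\in S}\big(a(y)+\operatorname{dist}_\Gamma(y,v)\big),\qquad d(v):=\operatorname{dist}_\Gamma(v,r^d).$$

Nodes with $g+d>F$ are discarded at the outset. This changes neither $g$ nor $d$ on the remaining nodes. A *candidate* is a directed path from a source $y$ to $r^d$ with at most $F-a(y)$ arcs.

A task may *probe* an arc whose tail is a source or a node that it has reached. The probe is passed up the chain of callers, any of which may *intercept* it and answer "closed". A probe that is not intercepted is answered "open" or "closed" by an inspection.

After an answer "open", the head of the arc counts as *reached* by the task and by all its callers, and each of them is charged one unit of *work*. As soon as $r^d$ is reached, all calls stop and the system moves there.

A task has *level* $m$ if, with $\Delta:=K^m$,

- **(L1)** $g(r^d)>F-\Delta$, and
- **(L2)** the values of $g$ on the sources, and on all nodes that the task can reach, lie in an interval of length $3\Delta$.

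The following procedure either reaches $r^d$ or finds a closed arc on every candidate.

#### Procedure Clear

At level $0$, perform a depth-first search from the sources. Probe only arcs $(v,v')$ with $g(v')=g(v)+1$ whose head this task has not yet reached.

At level $m\ge1$, proceed as follows.

**Step 1.** Probe the arcs leaving $S$, skipping those whose head this task has already reached. Let $X_0$ be the set of reached nodes. Initialize the *kept* nodes $A$, the *active* nodes $X$ and the *centers* $C$ as $X_0$. Set the radius $R:=0$ and the budget $W:=|X_0|$.

**Step 2.** Let $G^{\rm o}$ denote the growing undirected graph formed by the nodes reached by this task and the links answered open between them. While $C\neq\emptyset$, perform the following *iteration*.

(a) Assign each node of $G^{\rm o}$ that is connected to $C$ to a nearest center, breaking ties by a fixed order of the centers. This gives disjoint connected *cells*. Let $Y_c$ be the set of active nodes in the cell of $c$.

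(b) For each $c\in C$, run Sweep$(Y_c)$. Abort it when its work reaches $\lceil W/|C|\rceil$.

(c) Add to $A$ the nodes reached by aborted sweeps. Call $y\in A$ *live* if $\Gamma$ has a path from $y$ to $r^d$ with at most $F-g(y)$ arcs that meets $A$ only in $y$. If the sweep of $c$ was aborted, let $X_c$ be the set of live nodes that belong to $Y_c$ or were reached by this sweep. Otherwise let $X_c:=\emptyset$. Set

$$X:=\bigcup_c X_c,\qquad C^+:=\{c:X_c\ne\emptyset\},\qquad R:=R+7K\rho_{m-1}.$$

(d) Choose a maximal set $C'\subseteq C^+$ with pairwise distances larger than $4R$ in $G^{\rm o}$. If $|C'|>|C|/\Lambda$, set $C:=C^+$ and $W:=2W$ (*doubling*). Otherwise set $C:=C'$ and $R:=5R$ (*merging*).

#### Procedure Sweep$(Y)$

Let $\delta:=\Delta/K$ and $A_Y:=Y$. Obtain $\Gamma_1$ from $\Gamma$ by deleting $S$, $A\setminus Y$, and the arcs entering $Y$.

The sweep runs in *batches* $j=1,\dots,K$. At the start of batch $j$, let $\Gamma_j$ be $\Gamma_1$ without the arcs whose probes the sweep has passed up and seen answered "closed". Put

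$$F_j:=F-\Delta+j\delta,\qquad g_j(v):=\min_{y\in Y}\big(g(y)+\operatorname{dist}_{\Gamma_j}(y,v)\big).$$

Then, for $i=0,\dots,4K-1$, run Clear at level $m-1$ on the following *subtask* $(j,i)$.

- Its sources are the nodes $v\in A_Y$ with $(i-1)\delta<g_j(v)<(i+1)\delta$. Their labels are $g_j(v)$, and the deadline is $F_j$.
- Its graph is $\Gamma_j$ without the other nodes of $A_Y$ and without the arcs entering the sources.
- The sweep intercepts every probe whose tail has $g_j\ge(i+1)\delta$.

After each subtask, the nodes it reached are added to $A_Y$.

#### Motion

Each call of Clear is handed a tree of links known to be open that contains its sources and the current node. It performs Step 1, or the level-0 search, during one tour of this tree.

It performs Step 2(b) during one tour of the tree extended to the nodes reached so far, pausing at each center for its sweep. The subtasks of that sweep are handed a tree spanning the cell of the center and the nodes reached by the sweep.

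An aborted call backtracks and completes its current tour without further probes. Thus every call ends where it began.

#### The controller $\pi_2$

For $m=0,1,\dots,p$, run Clear at level $m$ with $S=\{s\}$, $a(s)=0$ and $F=K^m$. The graph consists of both orientations of all links, except those entering $s$. Conditions (L1) and (L2) hold because $g(r^d)\ge1$ and $0\le g\le F$. If none of these calls reaches $r^d$, run Scheme 1.

**Theorem 2.** Let Assumptions 1 and 2 hold. There is an absolute constant $c_0$ such that the following holds with $\kappa:=2^{c_0(\log n)^{2/3}}$.

(i) The controller $\pi_2$ is admissible, and settles at $r^*(\mathbb Z)$ in finite time. Its supervisor performs a number of operations polynomial in $n$.

(ii) For every $\mathbb Z\in\mathcal Z$ with $L^*=L^*(\mathbb Z)<\infty$,

$$\tau(\pi_2,\mathbb Z)\le N\kappa\,\beta(\kappa L^*)\le N\nu\kappa\,\tau^*(\kappa L^*).$$

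(iii) The competitive ratios satisfy

$$\frac{b(G)}{N\nu}\le\inf_\pi\operatorname{CR}(\pi)\le\operatorname{CR}(\pi_2)\le\kappa^2\,b(G).$$

**Remark 2.** The factor $\kappa$ grows more slowly than every power of $n$. Its constants are large, so Theorem 2 is an asymptotic statement. Sensing is free in this theorem, and competitors may observe all of $\mathbb H(x_t)$ at every step.

## V. Theoretical Analysis

We first prove Proposition 1 and Theorem 1. Sections V-C to V-E analyze Clear, and Section V-F deduces Theorem 2. In both upper bounds, a bipolar subnetwork is extracted from the run of the controller.

### A. Proof of Proposition 1

We use sets $\mathbb Z^B$ in which all links outside $H$ are blocked. An observation then depends only on the status of the links that it senses. We may therefore decide the status of a link of $H$ when it is first sensed, treating simultaneously sensed links in any order.

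Identify the nodes of $H$ that lie in $\Theta$ to a single sink. We maintain the multigraph obtained by deleting the arcs declared blocked and contracting those declared open. A newly sensed arc $(v,v')$ of this multigraph is declared blocked if $v$ has another outgoing arc and $v'$ has another incoming arc. Otherwise it is declared open.

We claim that the following holds as long as an undecided arc remains.

1. The source differs from the sink, and the multigraph is acyclic.
2. Every vertex other than the source has an incoming arc, and every vertex other than the sink has an outgoing arc.
3. Every directed source–sink path extends, by arcs declared open, to a directed path of $H$ from $s$ to $\Theta$.

Deletions clearly preserve these properties. Suppose that $(v,v')$ is contracted and is the only arc leaving $v$. A directed path or cycle through the merged vertex leaves it by an arc of $v'$. It therefore lifts to the previous multigraph, after inserting $(v,v')$ where necessary. This preserves acyclicity and property 3. The merged vertex inherits the incoming arcs of $v$ and the outgoing arcs of $v'$, which gives property 2. The case where $(v,v')$ is the only arc entering $v'$ is symmetric.

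Finally, properties 1 and 2 place every arc on a source–sink path. An arc from the source to the sink is thus contracted only if it is the last arc. This proves the claim.

Suppose that $\pi$ never senses some links of $H$. Its trajectory is then the same whether these links are all open or all blocked. In the first case, $\Theta$ is connected to $s$, so the trajectory converges to a node of $\Theta$ by admissibility. In the second case, $\Theta$ is disconnected from $s$ by property 1, and Assumption 2 forbids this. Hence all links of $H$ are sensed.

The last link is declared open, and completes an open directed path by property 3. Let $\mathbb Z'$ be the resulting environment, and let $t_1$ be the time at which the last link is sensed. The states $x_0,\dots,x_{t_1}$ also occur when all links not sensed before $t_1$ are blocked. By Assumption 2, none of them belongs to a node of $\Theta$. $\square$

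### B. Proof of Theorem 1

*Part (i).* Every round but the last inspects a new link, so the scheme stops. The final node $r_k$ is connected to $s$ by open links, and it minimizes $T$ over a set that contains all such nodes. Thus $r_k=r^*(\mathbb Z)$. Safety follows from Section III-A.

*Part (ii).* If nothing is inspected, take $\mathbb Z'=\mathbb Z$. Otherwise, let $k_0$ be the last round with an inspection, and put

$$\Theta:=\{v:T(v)\le T(r_{k_0})\}.$$

The values $T(r_k)$ are nondecreasing and at most $T(r^*(\mathbb Z))$. Hence each $P_k$, $k\le k_0$, ends in $\Theta$.

Call the part of $P_k$ before the inspected link its *prefix*. The prefix consists of links found open, and it avoids $\Theta$. Indeed, a node of $\Theta$ on it would be connected to $s$ in $G_{k_0}$, hence equal to $r_{k_0}$, and round $k_0$ would make no inspection. In particular, $s\notin\Theta$. We cut each $P_k$ at its first node in $\Theta$, which retains the inspected link.

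Let $J_k(v)$ be the cheapest cost from $s$ to $v$ in $G_k$. It is nondecreasing in $k$. On the nodes of the routes, define

$$\varphi(v):=\max\{J_k(v):k\le k_0,\ v\in P_k\}.$$

Call an arc $(v,v')$ *ascending* if $v\notin\Theta$ and $\varphi(v')\ge\varphi(v)+J(v,v')$. We need two facts.

First, every labeled node $v\notin\Theta$ has an ascending outgoing arc. Choose $k$ attaining the maximum, and let $v'$ follow $v$ on $P_k$. Then

$$\varphi(v')\ge J_k(v')=J_k(v)+J(v,v')=\varphi(v)+J(v,v'). \tag{3}$$

Second, the prefix of $P_k$ and the link inspected in round $k$ are ascending. The prefix is open, so it remains available in all later rounds. Each node $v$ on it therefore has $\varphi(v)=J_k(v)$, and (3) applies.

Let $H$ consist of all ascending arcs that can be reached from $s$ along ascending arcs. It is acyclic, and by the first fact every arc continues to $\Theta$. So $H$ is $\Theta$-bipolar. By the second fact, it contains $\mathcal I(\pi_1,\mathbb Z)$.

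If $J^*(\mathbb Z)<\infty$, then $\Theta=\{r^d\}$, and $\varphi(s)=0$ gives

$$J(H)\le\varphi(r^d)\le J^*(\mathbb Z). \tag{4}$$

Proposition 1 now provides the required $\mathbb Z'$.

*Part (iii).* The equality follows from (i) and (ii). For finite $\bar J$, the construction above and (4) bound the effort of $\pi_1$ by the stated maximum. Proposition 1, applied to a maximizing $H$, gives the reverse inequality. $\square$

### C. Witnesses

Scheme 2 does not explore in the exact order of cost, so the labels above are no longer available. We replace them by the following objects. *Neighbors* are always neighbors in $G$, whether or not the link is open. All statements about Clear concern its run before $r^d$ is reached.

**Definition 2.** A *witness of delay $D$* for a task is a pair $(M,\varphi)$. Here $\varphi$ assigns integer labels to some nodes of $\Gamma$ outside $S$, and $M$ is a set of labeled reached nodes, such that

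- **(W1)** every labeled node other than $r^d$ has a neighbor with a larger label,
- **(W2)** every node of $M$ has a neighbor in $S$, or a neighbor in $M$ with a smaller label, and
- **(W3)** $g\le\varphi\le g+D$ on all labeled nodes.

Define

$$D_m:=5^{p^2+1}\rho_m,\qquad\lambda_m:=(24Q\Lambda)^m,\qquad\mu_m:=2+9mK^2(Q+1)^2 .$$

**Proposition 2.** Run Clear on a task of level $m\le p$, handing it a tree with $\sigma$ links. At any moment, with $w$ denoting its work so far, the following holds.

(a) Every reached node is joined to $S$ by a directed path of at most $\rho_m$ arcs answered open in this task.

(b) There is a witness of delay $D_m$ with $|M|\ge w/\lambda_m$.

(c) If the call ends or is aborted now, it crosses at most $2(Q+1)\sigma+\mu_mw$ links in total.

Moreover:

(d) Unless it is stopped, the call terminates, and every candidate then contains an arc answered closed.

The proof is by induction on $m$. Adding a constant to $a$, $F$ and $\varphi$ changes nothing. We therefore take the interval in (L2) to be $[0,3\Delta]$ for the task under consideration. Then $g\ge0$ on $\Gamma$, and (L1) gives

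$$F-\Delta<g(v)+d(v)\le F\qquad\text{for all }v\in\Gamma. \tag{5}$$

*Level $0$.* Here $g+d=F$, so $g$ increases by one along each arc of a candidate. The arc that follows the last reached node of a candidate, or its source if there is none, was probed and answered closed. This gives (d). Part (a) follows from (L2). For (b), take $\varphi=g$ and let $M$ be the set of reached nodes. The search crosses at most $2\sigma+2w$ links, which gives (c).

From now on let $m\ge1$. We abbreviate $\rho_{m-1}$, $D_{m-1}$ and $\lambda_{m-1}$ by $\rho$, $D$ and $\lambda$, and put $\eta:=7\delta+\rho+D$.

### D. Analysis of a sweep

**Lemma 1.** All subtasks of Sweep$(Y)$ have level $m-1$, and the following holds.

(a) If the sweep completes, every path in $\Gamma_1$ from a node $y\in Y$ to $r^d$ with at most $F-g(y)$ arcs contains an arc that was passed up and answered closed.

(b) Every node reached by the sweep is joined to $Y$ by at most $7K\rho$ arcs answered open in the sweep.

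(c) After work $w$, there is a pair $(M,\varphi)$ that satisfies Definition 2 with delay $8K\eta$ and with $Y$ in place of $S$ in (W2). It labels no node of $S\cup A$. The set $M$ consists of nodes reached by the sweep, and $|M|\ge w/\lambda$.

*Proof.* We show by induction on $j$ that

$$g_j(r^d)>F_j-\delta. \tag{6}$$

For $j=1$, this follows from (L1) and $g_1\ge g$.

*Levels.* Assume (6). Let $\alpha=(j,i)$ be a subtask, with graph $\Gamma_\alpha$ after discarding, and with functions $g_\alpha$ and $d_\alpha$. For $v\in\Gamma_\alpha$,

$$g_\alpha(v)\le F_j-d_\alpha(v),\qquad d_\alpha(v)\ge\operatorname{dist}_{\Gamma_j}(v,r^d)\ge d(v).$$

Together with (5), (6) and $g_\alpha>(i-1)\delta$, this yields

$$g\le g_j\le g_\alpha<\min\{g_j+\delta,\ g+\Delta\},\qquad g_j>(i-2)\delta\qquad\text{on }\Gamma_\alpha. \tag{7}$$

The choice of sources and the interception rule give

$$g_j\le(i+1)\delta\quad\text{on the sources and the reached nodes of }\alpha. \tag{8}$$

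On these nodes, $g_\alpha$ thus lies between $(i-1)\delta$ and $(i+2)\delta$. This is (L2) for $\alpha$, and (6) gives (L1).

*Part (a).* Let $P$ be a path in $\Gamma_j$ from $y_0\in Y$ to $r^d$ with at most $F_j-g(y_0)$ arcs. Suppose that none of its arcs is passed up and answered closed during batch $j$. Let $g_P(v)$ be $g(y_0)$ plus the number of arcs of $P$ before $v$. By (5) and (6),

$$g_j\le g_P<\min\{g_j+\delta,\ g+\Delta\}\quad\text{on }P.$$

We claim that before subtask $(j,i)$, the last node $y$ of $P$ in $A_Y$ has $g_P(y)\ge i\delta$. This is clear for $i=0$. For the inductive step, we may assume $g_P(y)<(i+1)\delta$. Then $y$ is a source of $(j,i)$, and the rest of $P$ is a candidate.

By Proposition 2(d), one arc of this candidate is answered closed, so it was intercepted by the sweep. Its tail belongs to $A_Y$ afterwards and has $g_P\ge g_j\ge(i+1)\delta$. This proves the claim.

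After the last subtask of the batch, we obtain $4\Delta\le g_P(y)<g(y)+\Delta$. This contradicts (L2), because the calling task has reached $y$. Hence no such $P$ exists. This proves (6) for $j+1$, and it proves (a) when $j=K$.

*Part (b).* Put $z(j,i):=i+3j$. We claim:

$$\text{if }v\in\Gamma_\alpha\text{ is a source or a reached node of a later subtask }\alpha',\text{ then }z(\alpha')>z(\alpha). \tag{9}$$

Let $\alpha=(j,i)$ and $\alpha'=(j',i')$. The claim is obvious if $j'=j$. If $j'>j$, then (7) and (8) give

$$(i-2)\delta<g_j(v)\le g_{j'}(v)\le(i'+1)\delta .$$

So $i'\ge i-2$, and (9) follows.

Each reached node $v$ is reached by exactly one subtask $\alpha$. Let $k(v)\le\rho$ be the smallest number of arcs answered open in $\alpha$ that lead from a source of $\alpha$ to $v$. Call the predecessor of $v$ on one such path its *parent*. By (9), the chain of parents from $v$ to $Y$ passes through subtasks with strictly decreasing $z$. Since $0<z<7K$, part (b) follows.

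*Part (c).* Take a witness $(M_\alpha,\varphi_\alpha)$ for each subtask started so far. For each node of $M_\alpha$ without a smaller neighbor in $M_\alpha$, choose a neighboring source of $\alpha$. From this source, follow parents until $Y\cup\bigcup_{\alpha'}M_{\alpha'}$ is met. The nodes visited before that are *connectors*. Let $M$ consist of all connectors and all sets $M_\alpha$. The latter are disjoint, so $|M|\ge w/\lambda$.

Subtask $\alpha=(j,i)$ proposes two kinds of labels:

- $z(\alpha)\eta+\varphi_\alpha(v)$ for each node $v$ labeled by $\varphi_\alpha$;
- $z(\alpha)\eta+(i+2)\delta+D+k(v)$ for each connector $v$ that it reached.

Let $\varphi(v)$ be the largest label proposed for $v$. By (7), (8) and (W3), every label that $\alpha$ proposes for $v$ lies in the interval

$$z(\alpha)\eta+g_j(v)+[0,\ \eta-3\delta). \tag{10}$$

This gives $g\le\varphi\le g+\Delta+7K\eta\le g+8K\eta$, which is (W3).

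Next, consider a node of $M$ that was reached by $\alpha$. Later subtasks propose no label for it. Earlier subtasks propose smaller labels, by (9) and (10). So $\varphi$ is given on $M$ by the subtask that reached the node. Furthermore, $\varphi_\alpha<(i+2)\delta+D$ on the nodes reached by $\alpha$. On these nodes, every label of the second kind thus exceeds every label of the first kind.

Now let $y\in M$ be reached by $\alpha=(j,i)$ and be a source of $\alpha'=(j',i')$, and let $v\in M$ be reached by $\alpha'$. Using $g_j(y)\le g_{j'}(y)\le(i'+1)\delta$ together with (7), (9) and (10), we get

$$\varphi(y)<(z(\alpha)+1)\eta+(i'-2)\delta<\varphi(v). \tag{11}$$

It follows that the parent of a connector lies in $Y$, or lies in $M$ and has a smaller label. By (11), the same is true for the source chosen for a node of $M_\alpha$. This proves (W2).

Each connector is such a parent or such a chosen source, so it has a larger neighbor. Every other labeled node except $r^d$ inherits a larger neighbor from the subtask that proposed its label. This proves (W1). $\square$

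### E. Proof of Proposition 2: inductive step

#### Invariants

By Lemma 1(b), the following holds at the start of each iteration and after Step 2(c).

- Every active node is within distance $R$ of $C$ in $G^{\rm o}$. After Step 2(c), it is within distance $R$ of $C^+$.
- Every node of $A$ is joined to $X_0$ by a path of length at most $R$ in $G^{\rm o}$ that stays in $A$.

Merging preserves the first property, because every center of $C^+$ is within distance $4R$ of $C'$.

#### Number of iterations

The number $|C|$ never increases, and each merging divides it by at least $\Lambda$. Since $|X_0|<\Lambda^{p^2}$, there are at most $p^2$ mergings.

At a doubling, the sweeps of the centers in $C'$ were aborted. Each stayed within distance $R$ of its center, so they reached disjoint sets. By Lemma 1(c), each of these sets has at least $W/(|C|\lambda)$ nodes. Hence $W<\Lambda\lambda n$ before the doubling.

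The number of completed iterations is therefore at most

$$p^2+1+\log(\Lambda\lambda n)\le p^2+1+p+p^3+(p-1)(9+4p)\le17p^3 .$$

In particular, at most $Q$ iterations are started, and

$$R\le 5^{p^2}\cdot7KQ\rho. \tag{12}$$

Every reached node is joined to $S$ by at most $1+7KQ\rho\le\rho_m$ open arcs. This proves (a).

#### Part (d)

Termination follows from the bound on the number of iterations. Suppose that a candidate $P$ contains no arc that is ever answered closed. We show that its last node in $A$ is always active.

This holds after Step 1, because the second node of $P$ lies in $X_0$. Suppose that the last node of $P$ in $A$ is $y\in Y_c$. By Lemma 1(a), the sweep of $c$ is aborted. The new last node of $P$ in $A$ is either $y$ or a node reached by an aborted sweep. The rest of $P$ shows that this node is live, so it is active.

Thus $X$, and with it $C$, never becomes empty. This contradicts termination.

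#### Part (b)

During Step 1 and until the first doubling, take $M$ to be the nodes reached in Step 1, and $\varphi=F-d$ outside $S$. By (5), this is a witness of delay $\Delta$.

Now consider an iteration that ends with a doubling. Let $W$ and $C$ have their values before Step 2(d). We construct a witness with

$$|M|\ge W/(4\Lambda\lambda). \tag{13}$$

The witnesses of the individual sweeps may conflict with each other. The idea is to give up some regions and use them as exits toward the target for the others.

*Attaching the sweeps to the sources.* For $c\in C'$, let $\mathcal B_c$ be the ball of radius $2R$ around $c$ in $G^{\rm o}$. These balls are disjoint, and $g\le3\Delta$ on them by (L2).

Take the pair $(M_c,\varphi_c)$ from Lemma 1(c), and add $3\Delta+R+1$ to its labels. For each node of $M_c$ without a smaller neighbor in $M_c$, choose a neighbor in $Y_c$. Join this neighbor to $X_0$ by a shortest path in the subgraph of $G^{\rm o}$ induced by the set $A$ as it was before the iteration. Add these paths to $M_c$, and give the label $3\Delta+k$ to a node at distance $k\le R$ from $X_0$ in that subgraph.

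These nodes were not labeled before. The result is a witness of delay

$$D':=8K\eta+3\Delta+R+1,$$

and it satisfies $M_c\subseteq A\cap\mathcal B_c$ for the updated set $A$. Moreover, $\sum_{c\in C'}|M_c|\ge W/(\Lambda\lambda)$.

*Red regions.* Color each center of $C'$ red or blue. For a red center $c$, *retain* the label $\varphi_c(v)$ if both of the following hold:

- $v$ lies outside the other balls;
- a path of increasing $\varphi_c$-labels leads from $v$ to $r^d$, or into a blue ball, without meeting another red ball.

Let $M$ consist of the retained nodes of the sets $M_c$ with $c$ red.

Suppose that the colors are independent and uniform. For $v\in M_c$, fix an increasing path to $r^d$. The node $v$ belongs to $M$ whenever $c$ is red and the first other ball on this path, if there is one, is blue. This has probability at least $1/4$. Hence some coloring satisfies (13), and we fix it.

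*Blue regions.* Put $\bar\varphi:=3\Delta+D'$. For a blue center $c$, choose a live node $y_c\in X_c$ and a path $P_c$ to $r^d$ as in the definition of liveness. Every $v\in\mathcal B_c$ is within distance $3R$ of $y_c$ inside the ball. We propose the labels

- $\bar\varphi+3R-\operatorname{dist}_{\mathcal B_c}(v,y_c)$ for $v\in\mathcal B_c$;
- $\bar\varphi+3R+k$ for the $k$-th node after $y_c$ on $P_c$.

Let $\varphi$ be the largest retained or proposed label at each node.

*Verification of (W1).* Blue labels increase toward $y_c$ and then along $P_c$. For a retained red label at $v\ne r^d$, consider the next node $v'$ on its increasing path. Either its label is also retained, or it lies in a blue ball. In the latter case,

$$\varphi(v')\ge\bar\varphi\ge g(v')+D'\ge\varphi_c(v')>\varphi_c(v).$$

*Verification of (W2).* A node of $M\cap M_c$ receives no label other than $\varphi_c$. Indeed, other red labels are not retained in $\mathcal B_c$, the blue balls are disjoint from $\mathcal B_c$, and the blue paths meet $A$ only in blue balls. A smaller neighbor in $M_c$ of a retained node is itself retained. So (W2) is inherited from $(M_c,\varphi_c)$.

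*Verification of (W3).* For the $k$-th node $v$ after $y_c$ on $P_c$, liveness and (5) give $k-\Delta<g(v)\le3\Delta+k$. Therefore all labels satisfy

$$0\le\varphi-g\le D'+4\Delta+3R=8K\eta+7\Delta+4R+1 .$$

By (12) and $\rho\ge3\delta$, the right-hand side is at most

$$K\rho\,\big(30+40\cdot5^{p^2}+28Q\cdot5^{p^2}\big)\le40Q\cdot5^{p^2}K\rho=D_m .$$

*Comparison with the work.* At every moment after Step 1, we thus have a witness with $|M|\ge W/(8\Lambda\lambda)$ for the current budget $W$. Since $|C|\le|X_0|\le W$, each iteration does work at most $2W$. Hence $w\le3QW$, and $|M|\ge w/\lambda_m$. During Step 1, $|M|=w$. This proves (b).

#### Part (c)

Step 1 crosses $2\sigma$ links. The tours of Step 2(b) cross at most $2Q(\sigma+w)$ links.

Consider a sweep with work $w_c$ whose cell has $\sigma_c$ nodes. It runs at most $4K^2$ subtasks, each with a tree of at most $\sigma_c+w_c$ links. By induction, it crosses at most

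$$8K^2(Q+1)(\sigma_c+w_c)+\mu_{m-1}w_c$$

links. The cells of one iteration are disjoint sets of reached nodes. Over all iterations, the numbers $\sigma_c$ therefore sum to at most $Qw$, and the numbers $w_c$ sum to at most $w$. The total is at most

$$2(Q+1)\sigma+\big(2Q+8K^2(Q+1)^2+\mu_{m-1}\big)w\le2(Q+1)\sigma+\mu_mw .$$

This proves (c), and completes the proof of Proposition 2. $\square$

### F. Proof of Theorem 2

*Part (i).* The outermost calls terminate by Proposition 2(d), and the system only crosses links found open. It either arrives at $r^d$ or continues with Scheme 1. So $\pi_2$ is admissible.

By Proposition 2(b), an outermost call does work at most $\lambda_pn$. It thus contains at most $(p+1)\lambda_pn$ calls with positive work. Each of these starts at most $4K^2Qn$ subtasks, and calls without work start none. All remaining operations are elementary graph computations, so their number is polynomial in $n$.

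*Part (ii).* An outermost call with $K^m\ge L^*$ has an open candidate. It has no caller that could intercept a probe, so it reaches $r^d$ by Proposition 2(d). Since $K^p\ge n>L^*$, the target is reached, and every level that is used satisfies $K^m\le KL^*$.

Consider the outermost call at such a level. Let $w$ be its work when it ends, or just before it reaches $r^d$. Suppose $w>0$. Take the witness from Proposition 2(b) and set $\varphi(s):=0$. All other labels are at least $1$ by (W3).

Direct links toward larger labels, and let $H$ consist of the arcs that can be reached from $s$ without passing through $r^d$. By (W1), $H$ is bipolar. By (W2), each node of $M$ is the head of an arc of $H$. By (W3), $L(H)\le\varphi(r^d)\le K^m+D_m$. Therefore

$$w\le\lambda_m\,\beta(K^m+D_m).$$

Apply Proposition 2(c) with $\sigma=0$, sum over the levels, and add the final link. The system crosses at most

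$$1+(p+1)\mu_p\lambda_p\ \beta\Big(KL^*\big(1+3\cdot5^{p^2+1}(8Q)^p\big)\Big)$$

links. The factor in front of $\beta$ and the factor multiplying $L^*$ are both $2^{O(p^2)}$. Moreover, $p\le2(\log n)^{1/3}$ and $\beta(L^*)\ge1$. Each crossing takes $N$ steps, so the first inequality of (ii) holds for a suitable $c_0$.

A controller senses at most $\nu$ links per time step. For every bipolar $H$ and every admissible $\pi$, Proposition 1 therefore gives $\mathbb Z'$ with

$$L^*(\mathbb Z')\le L(H),\qquad\tau(\pi,\mathbb Z')\ge|H|/\nu. \tag{14}$$

Hence $\tau^*(\kappa L^*)\ge\beta(\kappa L^*)/\nu$, which is the second inequality.

*Part (iii).* The lower bound is (14), applied to a subnetwork that attains $b(G)$. The upper bound follows from (ii) and $\beta(L)\le b(G)L$. $\square$

## VI. Example

#### Problem setup

Consider a planar vehicle with position $\xi$, velocity $\zeta$ and dynamics

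$$\xi_{t+1}=\xi_t+\zeta_t,\qquad\zeta_{t+1}=\zeta_t+u_t .$$

The nodes are rest states at integer positions. For a signed coordinate vector $\mathrm e$, the inputs $\mathrm e,-\mathrm e$ move the vehicle to the adjacent rest state, so $N=2$. Assumption 1 holds with $h=2$.

Let $\mathcal Z$ be the class of all compact sets that contain $s$. The intermediate states $(\xi,\mathrm e)$ are distinct, so Assumption 2 holds by Remark 1, and $\nu$ is bounded by an absolute constant. We use unit costs and unit prices, and compare two maps of similar size.

#### Open hall

The map is a grid of $k\times k$ unit squares, with $s$ and $r^d$ at opposite corners. Directing all links toward $r^d$ gives a bipolar subnetwork with $L(H)=2k$. Hence

$$\beta(2k)=2k(k+1),\qquad b(G)=k+1 .$$

Every admissible controller can be forced to sense the entire map, even though a route of the shortest possible length is open.

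#### Corridor with bypasses

The map is a straight corridor of $3k$ links from $s$ to $r^d$. Every third link has a bypass that runs $k$ links sideways, one link forward, and $k$ links back. A bipolar subnetwork with $j$ bypasses has $L(H)=3k+2kj$. For $L\ge3k$, this gives

$$\beta(L)=3k+(2k+1)\min\Big\{k,\Big\lfloor\frac{L-3k}{2k}\Big\rfloor\Big\},\qquad b(G)<\frac32 .$$

#### Discussion

In the corridor, each of the $2k^2+4k$ links lies on a route of length at most $5k$. Every link is thus potentially useful at that level of difficulty. Nevertheless, Scheme 1 inspects at most $5k+1$ links whenever $J^*\le5k$, and by Theorem 1 no admissible controller guarantees fewer.

Both maps have of order $k^2$ nodes. By Theorem 2, the optimal competitive ratio is at least of order $k$ in the hall, whereas Scheme 2 achieves $k^{o(1)}$ in the corridor. A guarantee in terms of the size of the map cannot distinguish these cases.

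## VII. Conclusion

For finite maps of reversible maneuvers, we compared tractable safe controllers with the ideal deterministic dual controller of the same map. Optimistic planning from the initial state loses nothing in worst-case exploration effort. For the competitive ratio of the arrival time, a recursive scheme loses at most a factor $N\nu\,n^{o(1)}$. In both cases, the limit is set by the bipolar subnetworks of the map.

The optimality results require that every link may be obstructed. They do not cover maps with links that are guaranteed to be free, irreversible maneuvers, noisy sensors, or randomized controllers. We also do not know whether the factor $\kappa$ can be made polylogarithmic.
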